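\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\osc}{\operatorname{osc}}

\title{\LARGE \bf Deterministic Minimisation of Submodular Functions From Inexact Values:\\ The Cost of Removing the Random Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the random oracle in zeroth-order submodular minimisation can be replaced by a deterministic one. The objective has $n$ elements and values in $[-1,1]$, and only a surrogate with uniform error $\delta$ can be evaluated. For accuracies $n^{-1/3}\ln n\le\epsilon\le1/2000$, we prove that the largest error that deterministic algorithms tolerate with $n^{O(\log n)}$ queries is $\epsilon^{5/3}n^{-2/3}$, up to polylogarithmic factors. Polynomial time suffices to come within a factor $n^{\alpha}$ of this threshold for any fixed $\alpha>0$. The previous deterministic guarantee was of order $\epsilon/n$. We also show that descent with a Gaussian random oracle tolerates errors of order $\epsilon^{3/2}n^{-1/2}$, up to a logarithmic factor. Hence, at a small constant accuracy and a suitable error level, the Gaussian method needs $O(n^2\log n)$ iterations, while every deterministic algorithm needs $\exp(n^{1/6-o(1)})$ queries.
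\end{abstract}

\section{INTRODUCTION}

This paper concerns the problem
\begin{equation}\label{eq:main}
\min_{S\subseteq[n]} f(S),
\end{equation}
where $n\ge2$ and $f$ belongs to the class $\F$ of submodular functions $f:2^{[n]}\to[-1,1]$ with $f(\emptyset)=0$. We denote the optimal value by $f^\ast$ and seek a set $S$ with $f(S)\le f^\ast+\epsilon$. The algorithm cannot evaluate $f$. It queries a surrogate $\tilde f$, which is within $\delta$ of $f$ on every set and need not be submodular.

With exact values, submodular function minimisation (SFM) takes deterministic polynomial time \cite{gls}, owing to the convexity of the Lov\'asz extension \cite{lovasz}. Farzin, Pun, Braun, Summers and Shames \cite{farzin} minimise this extension with the Gaussian zeroth-order (ZO) oracle of \cite{ns}. They observe that one call of this oracle costs twice as much as an exact subgradient. To reduce the cost, they experiment with surrogates of the extension, and they leave the further study of surrogates as a future direction. Approximately submodular costs are also listed as future work in \cite{farzin2}. These observations raise two questions. Does the random oracle achieve anything that a deterministic method cannot? If so, how closely can a deterministic method approach it?

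For SFM with inexact values, Blais et al.\ \cite{blais} gave a cutting-plane method that tolerates $\delta$ of order $\epsilon^2/n^5$. The closest earlier result is due to El Halabi and Jegelka \cite{ej}, who showed that the projected subgradient method tolerates $\delta=\epsilon/(8n)$. To our knowledge, this is the best previous deterministic guarantee. For convex functions, simulated annealing tolerates errors of order $\epsilon/n$ \cite{blnr}. Risteski and Li \cite{rl} found the randomised threshold $\max\{\epsilon^2/\sqrt n,\epsilon/n\}$, up to logarithms, when the Euclidean diameter and Lipschitz constant are one. Lower bounds for submodular \emph{maximisation} with erroneous values appear in \cite{hs,horel}. A related additive relaxation of submodularity is studied in \cite{cdk}.

In this work, we first prove a lower bound for all deterministic algorithms (Theorem~\ref{th:lower}). We then give a deterministic algorithm (Theorem~\ref{th:upper}) that matches it up to polylogarithmic factors, for $n^{-1/3}\ln n\le\epsilon\le1/2000$ and $n^{O(\log n)}$ queries. The resulting threshold is
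\[
\delta\approx\epsilon^{5/3}n^{-2/3}.
\]
Polynomial-time versions of the algorithm lose an arbitrarily small power of $n$. Finally, we show that the method of \cite{farzin} tolerates $\delta\approx\epsilon^{3/2}n^{-1/2}$ when its smoothing parameter is chosen appropriately (Theorem~\ref{th:gauss}). Thus, no efficient derandomisation of that method preserves its tolerance to errors. For smaller $\epsilon$, our deterministic bounds do not match (Remark~\ref{rem:small}).

Several ingredients are borrowed. Hiding a partition by making a function symmetric on nearly balanced sets is the technique of \cite{fmv,sf}. Chains of about $n^{1/3}$ blocks occur in the lower bound for parallel SFM in \cite{cck}. Our interpolation step is a smoothed form of McShane's extension \cite{mcshane}. Hadamard queries were used to recover linear functions from inexact values in \cite{dy,fft}. The near-linearity of a convex function around a randomly perturbed point is used in \cite{lsv}, and smoothing is used against bounded errors in \cite{rl}.

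\emph{Outline:} Section~\ref{sec:pre} collects the background. Section~\ref{sec:main} contains the lower bound, the deterministic algorithm and the analysis of the Gaussian oracle. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:conc} lists open questions.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. For $y\in\R^n$, let $y(S)=\sum_{i\in S}y(i)$, $\osc(y)=\max_iy(i)-\min_iy(i)$ and $S_\tau(y)=\{i:y(i)>\tau\}$. The Euclidean norm is $\|\cdot\|$. For a set function $F$ and distinct $v,v'\notin S$, put
\[
\Delta_{vv'}F(S)=F(S\cup\{v,v'\})-F(S\cup\{v\})-F(S\cup\{v'\})+F(S).
\]
A bound on $\Delta_{vv'}F$ is understood to hold for all such $S$.

\section{Preliminaries}\label{sec:pre}
This section fixes the oracle model and recalls the facts used in the proofs.

\subsection{Submodular Functions and the Lov\'asz Extension}
A set function $F$ is submodular if and only if $\Delta_{vv'}F\le0$ for all $v\ne v'$. Any set function with $F(\emptyset)=0$ has a Lov\'asz extension
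\begin{equation}\label{eq:lov}
F^L(y)=\int_{\R}\big(F(S_\tau(y))-F([n])\mathbf 1_{\tau<0}\big)\,\mathrm d\tau ,\qquad y\in\R^n .
\end{equation}
It is continuous and piecewise linear, and one evaluation needs at most $n$ values of $F$. On $[0,1]^n$, it is the mean of $F(S_\tau(y))$ for $\tau$ uniform in $[0,1]$.

The base polytope of $f\in\F$ is
\[
\mathcal B(f)=\{g\in\R^n: g(S)\le f(S)\text{ for all }S,\ g([n])=f([n])\}.
\]
The \emph{greedy vector} of an ordering of $[n]$ is the vector $g$ with $g(P)=f(P)$ for each prefix $P$ of the ordering.

\begin{lemma}[\cite{edmonds,lovasz,bach}]\label{lm:base}
Let $f\in\F$. Then $f^L(y)=\max_{g\in\mathcal B(f)}\langle g,y\rangle$. The maximum is attained by the greedy vector of any ordering along which $y$ is non-increasing. Moreover, $\min_{[0,1]^n}f^L=f^\ast$.
\end{lemma}

For $g,g'\in\mathcal B(f)$, we have
\begin{equation}\label{eq:width}
\|g\|_1\le3,\qquad \langle g-g',y\rangle\le3\osc(y).
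\end{equation}
The first bound follows from $\|g\|_1=2g(S_0(g))-g([n])$. The second follows by centring $y$, since $g-g'$ sums to zero.

\subsection{Surrogates}
\begin{definition}[Robust Algorithm]
A \emph{$\delta$-surrogate} of $f$ is a set function $\tilde f$ with $\tilde f(\emptyset)=0$ and $|\tilde f(S)-f(S)|\le\delta$ for all $S$. An algorithm is \emph{$(\epsilon,\delta)$-robust} if, for every $f\in\F$ and every $\delta$-surrogate $\tilde f$, it returns a set $\hat S$ with $f(\hat S)\le f^\ast+\epsilon$ using only queries to $\tilde f$. For a randomised algorithm, the inequality is required in expectation.
\end{definition}

\begin{remark}
The model also covers surrogates of the extension. A function within $\delta$ of $f^L$ on $[0,1]^n$ gives a $\delta$-surrogate by restriction to the non-zero vertices. Conversely, $\tilde f^L$ is within $\delta$ of $f^L$ on $[0,1]^n$. Query counts in the two models therefore differ by a factor of at most $n$.
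\end{remark}

\subsection{Gaussian Smoothing}
For a Lipschitz function $F:\R^n\to\R$, $\mu>0$ and $u\sim\mathcal N(0,I)$, let $F_\mu(x)=E[F(x+\mu u)]$ and
\begin{equation}\label{eq:oracle}
g_\mu(x)=\tfrac1\mu\big(F(x+\mu u)-F(x)\big)u .
\end{equation}
Then $F_\mu$ is differentiable and $E[g_\mu(x)]=\nabla F_\mu(x)$ \cite{ns}. Both algorithms below start at some $x_0\in[0,1]^n$ and use the update
\begin{equation}\label{eq:update}
x_{k+1}=\mathrm{Proj}_{[0,1]^n}(x_k-h\hat g_k).
\end{equation}
For any vectors $\hat g_k$ and any $x^\ast\in[0,1]^n$, expanding $\|x_k-h\hat g_k-x^\ast\|^2$ and summing gives
\begin{equation}\label{eq:ogd}
\frac1N\sum_{k=0}^{N-1}\langle\hat g_k,x_k-x^\ast\rangle\le\frac{n}{2hN}+\frac h{2N}\sum_{k=0}^{N-1}\|\hat g_k\|^2 .
\end{equation}

\section{Main Results}\label{sec:main}
We begin with the limit on deterministic algorithms, then show that it is attained, and finally compare it with the Gaussian oracle.

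\subsection{Deterministic Lower Bound}
We will answer all queries according to a fixed non-negative function. Afterwards, we construct a submodular function that nearly agrees with the answers and is negative on a hidden set. The following lemma exploits the fact that the queries are known by then. It splits a block into parts $A$ and $B$ so that, on queried sets, the density in $B$ can be predicted from the intersection with $A$ by an almost linear function.

\begin{lemma}\label{lm:interp}
Let $|V|=s$, let $\rho\in[\frac13,\frac23]$ with $\rho s$ an integer, and let $\lambda\in(0,1]$. Let $\mathcal T$ be a family of at most $Q+3$ subsets of $V$ that includes $\emptyset$ and $V$. Put
\begin{equation}\label{eq:par}
L=2\ln(Q+3),\qquad\eta=7\sqrt{L/s},\qquad\zeta=\frac{78L}{\lambda s}.
\end{equation}
There are a partition $V=A\cup B$ with $|A|=\rho s$ and a function $\hat a:2^V\to[0,1+\zeta]$, depending only on $S\cap A$, with the following properties. Here $a(S)=|S\cap A|/|A|$ and $b(S)=|S\cap B|/|B|$.
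\begin{enumerate}
\item[(i)] For $T\in\mathcal T$, we have $a(T)-b(T)\le\eta$ and $0\le\hat a(T)-b(T)\le\zeta$.
\item[(ii)] Adding an element of $A$ increases $\hat a$ by an amount in $[0,2/|A|]$.
\item[(iii)] $|\Delta_{vv'}\hat a|\le\lambda^3/s$ for all $v\ne v'$, and $\hat a(A)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $A$ uniformly among the sets of size $\rho s$. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, a fixed $P\subseteq V$ satisfies
\[
\big||P\cap A|-\rho|P|\big|\le\sqrt{L|P|}
\]
except with probability at most $2e^{-2L}$. Since $2(Q+3)^2e^{-2L}<1$, we can fix $A$ so that this holds for all $P=T\setminus T'$ with $T,T'\in\mathcal T$. Let
\[
\sigma(S)=a(S)-b(S)=\frac{|S\cap A|-\rho|S|}{\rho(1-\rho)s}.
\]
For $T,T'\in\mathcal T$, write $D=|T\triangle T'|$ and $D_A=|(T\triangle T')\cap A|$. Applying the deviation bound to $T\setminus T'$ and $T'\setminus T$ gives
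\[
s|\sigma(T)-\sigma(T')|\le\tfrac92\sqrt{2LD}\le7\sqrt{LD},\qquad
D_A\ge\tfrac D3-\sqrt{2LD}\ge\tfrac D6-3L .
\]
Taking $T'=\emptyset$ shows that $\sigma(T)\le\eta$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:holder}
s|\sigma(T)-\sigma(T')|\le\frac{\lambda D}6+\frac{74L}\lambda\le\lambda D_A+\frac{77L}\lambda .
\end{equation}
Define $\hat a=a-\psi$, where
\[
\psi(S)=-\frac1{\lambda s}\ln\sum_{T'\in\mathcal T}\exp\big(-\lambda s\,\sigma(T')-\lambda^2|(S\triangle T')\cap A|\big).
\]
Let $S=T\in\mathcal T$. The term $T'=T$ shows that $\psi(T)\le\sigma(T)$. By \eqref{eq:holder}, each of the at most $e^L$ terms is at most $\exp(-\lambda s\sigma(T)+77L)$, so $\psi(T)\ge\sigma(T)-\zeta$. As $\hat a-b=\sigma-\psi$, this proves (i).

The quantity $|(S\triangle T')\cap A|$ is affine in the characteristic vector of $S\cap A$, with coefficients $\pm1$. Hence, $\psi$ extends smoothly to $[0,1]^A$. Each first derivative is $\lambda/s$ times a mean of signs. Each second derivative is $-\lambda^3/s$ times a covariance of signs. Since $\lambda/s\le1/|A|$, we obtain (ii) and the first part of (iii).

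Finally, (i) gives $\hat a(\emptyset)\ge0$ and $\hat a(A)=\hat a(V)\in[1,1+\zeta]$. The stated range follows by monotonicity.
\end{proof}

We apply the lemma to about $1/\epsilon$ blocks. The blocks are linked through a binary search tree. As a result, their gains add up on the hidden set, whereas their errors on a queried set accumulate only over the depth of the tree.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1/2000$ and $\delta>0$. If a deterministic $(\epsilon,\delta)$-robust algorithm always makes at most $Q$ queries, then
\begin{equation}\label{eq:lower}
\ln(Q+3)\ge c\,\min\Big\{\sqrt n,\ n\epsilon^3,\ \frac{\delta\,n^{2/3}}{\epsilon^{5/3}\ln^{4/3}(1/\epsilon)}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:lower} fails for a sufficiently small $c$.

\emph{Step 1: Parameters.} Let $m=2^H$ be the largest power of two with $200m\epsilon<1$. Then $m\ge8$ and $m\ge1/(400\epsilon)$. Put
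\[
s=3m\Big\lfloor\frac n{3m^2}\Big\rfloor,\qquad\lambda=\Big(\frac m{Hs}\Big)^{1/3},
\]
and define $L,\eta,\zeta$ by \eqref{eq:par}. Our assumption gives $Lm^3\le2cn$ and $L\le2c\sqrt n$, and therefore $Lm\le2cn^{2/3}$. In particular, $n\ge3m^2$, $n/(2m)\le s\le n/m$ and $\lambda\le1$. Moreover,
\[
\eta m\le14\sqrt c,\qquad H\zeta\le124LH^{4/3}m^{1/3}n^{-2/3}\le248Lm\,n^{-2/3}.
\]
For small $c$, it follows that
\begin{equation}\label{eq:cond}
\eta\le\frac1{584m},\qquad H\zeta\le\frac12,\qquad\frac{2H\zeta}{75m^2}\le4LH^{4/3}m^{-5/3}n^{-2/3}\le\delta .
\end{equation}
The last inequality uses the third term in \eqref{eq:lower}.

\emph{Step 2: The answers.} Fix disjoint blocks $V_1,\dots,V_{m-1}\subseteq[n]$ of size $s$. The remaining elements will not affect any function below. Let
\[
c_j(S)=\frac{|S\cap V_j|}s,\qquad\rho_j=\frac{2m-j}{3m}.
\]
For $\ell\in\{0,\dots,m-1\}$, bisect the interval $[0,m]$ repeatedly until $[\ell,\ell+1]$ is reached. This visits $H$ midpoints in $[m-1]$. Let $I_\ell$ contain those that are at most $\ell$, and let $J_\ell$ contain the others.

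The gaps between consecutive elements of $I_\ell$ are distinct powers of two, and the same holds for $J_\ell$. If $i$ is the $(p+1)$th largest element of $I_\ell$ and $j$ is the $(p'+1)$th smallest of $J_\ell$, then $j-i\ge2^p+2^{p'}-1\ge2^{\max\{p,p'\}}$. Thus,
\begin{equation}\label{eq:weight}
\sum_{i\in I_\ell,\,j\in J_\ell}\frac4{\rho_i-\rho_j}+\sum_{i\in I_\ell}\frac mH\le12m\sum_{p\ge0}\frac{2p+1}{2^p}+m=73m .
\end{equation}
For $z,z'\in[0,1]$, let
\[
w(z,z')=z'(1-z)+\tfrac12z(1-z)+\tfrac12z'(1-z')=\tfrac12\big[z'-z+(z+z')(2-z-z')\big].
\]
The two expressions show that $0\le w\le1$. Define
\[
W=\sum_{\ell=0}^{m-1}\Big[\sum_{i\in I_\ell,\,j\in J_\ell}\frac{4\,w(c_i,c_j)}{\rho_i-\rho_j}+\frac mH\sum_{i\in I_\ell}c_i(1-c_i)\Big].
\]
Then $W\ge0$ and $W/(75m^2)\in\F$. Run the algorithm with the exact values of $W/(75m^2)$. Let $\mathcal T$ consist of its queries, its output $\hat S$, and the sets $\emptyset$ and $[n]$.

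\emph{Step 3: The hidden function.} Apply Lemma~\ref{lm:interp} to each $V_j$, with density $\rho_j$ and family $\{T\cap V_j:T\in\mathcal T\}$. This yields $A_j,B_j$ and $a_j,b_j,\hat a_j$, which we regard as functions on $2^{[n]}$. Put $y_j=a_j-b_j-\eta$. Define $\Gamma_i$ for every $i$, and $\Gamma_{ij}$ for $i<j$, by
\begin{align*}
\Gamma_i&=c_i(1-c_i)-\rho_i(1-\rho_i)(y_i)_+^2,\\
\Gamma_{ij}&=w(c_i,c_j)-\tfrac12\rho_j(1-\rho_i)(y_i+y_j)_+^2-\tfrac12(\rho_i-\rho_j)\big[(1-\rho_i)(y_i)_+^2+\rho_j(y_j)_+^2\big].
\end{align*}
We call the subtracted terms \emph{corrections}. By Lemma~\ref{lm:interp}(i), they vanish on $\mathcal T$.

The corrections are largest at $Z=\bigcup_jA_j$, where $c_j=\rho_j$ and $y_j=1-\eta$. Since
\[
w(\rho_i,\rho_j)=2\rho_j(1-\rho_i)+\tfrac12(\rho_i-\rho_j)(1-\rho_i+\rho_j),
\]
the corrections at $Z$ sum to $(1-\eta)^2$ times the leading term, both in $\Gamma_{ij}$ and in $\Gamma_i$. Consequently, each of these functions $\Gamma$ satisfies
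\begin{equation}\label{eq:gam}
|\Gamma|\le1,\qquad\Gamma(Z)\le2\eta .
\end{equation}
Now let
\[
\pi_\ell=\prod_{i\in I_\ell}\hat a_i\prod_{j\in J_\ell}(1-b_j),\qquad
F_\ell=\sum_{i\in I_\ell,\,j\in J_\ell}\frac{4\,\Gamma_{ij}}{\rho_i-\rho_j}+\frac mH\sum_{i\in I_\ell}\Gamma_i-\pi_\ell,
\]
and put $F=\sum_\ell F_\ell$ and $f=(F-F(\emptyset))/(75m^2)$.

\emph{Step 4: Submodularity.} The second difference of $z\mapsto z_+^2$ with steps $\beta,\beta'$ equals $2\theta\beta\beta'$ for some $\theta\in[0,1]$. An element of $A_p$ raises $y_p$ by $1/|A_p|$, and an element of $B_p$ lowers it by $1/|B_p|$. Hence, a correction can increase a second difference only when one element lies in some $A_p$ and the other in some $B_{p'}$.

The term $w(c_i,c_j)$ has second difference $-1/s^2$ on every pair in $V_i\cup V_j$. For $v\in A_p$ and $v'\in B_{p'}$, this equals $-\rho_p(1-\rho_{p'})/(|A_p||B_{p'}|)$. Adding the corrections, we obtain
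\[
|A_p||B_{p'}|\,\Delta_{vv'}\Gamma_{ij}\le
\begin{cases}
-\rho_i(1-\rho_i)+\rho_j(1-\rho_i)+(\rho_i-\rho_j)(1-\rho_i)=0,&(p,p')=(i,i),\\
-\rho_j(1-\rho_j)+\rho_j(1-\rho_i)+(\rho_i-\rho_j)\rho_j=0,&(p,p')=(j,j),\\
-\rho_j(1-\rho_i)+\rho_j(1-\rho_i)=0,&(p,p')=(j,i),\\
-\rho_i(1-\rho_j)+\rho_j(1-\rho_i)=-(\rho_i-\rho_j),&(p,p')=(i,j).
\end{cases}
\]
Thus, $\Gamma_{ij}$ is submodular. In $\Gamma_i$, the leading term contributes $-2/s^2$ on each pair in $V_i$, and the correction contributes at most $2/s^2$. So $\Gamma_i$ is submodular, and $\Delta_{vv'}\Gamma_i\le-2/s^2$ for $v,v'\in A_i$.

The factors of $\pi_\ell$ are non-negative and depend on disjoint sets of elements. Any product of some of them is at most $(1+\zeta)^H\le2$. The factors $\hat a_i$ are non-decreasing, and the factors $1-b_j$ are non-increasing and affine. Therefore, $\Delta_{vv'}(-\pi_\ell)$ can be positive in only two cases, up to exchanging $v$ and $v'$.
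\begin{itemize}
\item If $v\in A_i$ and $v'\in B_j$ with $i\in I_\ell$ and $j\in J_\ell$, it is at most $4/(|A_i||B_j|)$ by Lemma~\ref{lm:interp}(ii). The term $4\Gamma_{ij}/(\rho_i-\rho_j)$ offsets this.
\item If $v,v'\in A_i$ with $i\in I_\ell$, it is at most $2\lambda^3/s=2m/(Hs^2)$ by Lemma~\ref{lm:interp}(iii). The term $(m/H)\Gamma_i$ offsets this.
\end{itemize}
Hence, each $F_\ell$ is submodular, and so is $f$.

\emph{Step 5: The algorithm fails.} View bisection as a binary tree of depth $H$. Give the right and left edges below the midpoint $j$ the weights $\hat a_j$ and $1-b_j$. Then $\pi_\ell$ is the product of the weights on the path to leaf $\ell$. On $T\in\mathcal T$, the two weights below each node sum to a number in $[1,1+\zeta]$. Induction on the depth gives
\begin{equation}\label{eq:close}
W(T)-F(T)=\sum_\ell\pi_\ell(T)\in[1,(1+\zeta)^H]\subseteq[1,1+2H\zeta].
\end{equation}
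In particular, $|F(\emptyset)|\le2$. By \eqref{eq:weight} and \eqref{eq:gam}, $|F-F(\emptyset)|\le73m^2+2m+2\le75m^2$, so $f\in\F$.

Let $\tilde f$ equal $W/(75m^2)$ on $\mathcal T$ and $f$ elsewhere. By \eqref{eq:close} and \eqref{eq:cond}, it is a $\delta$-surrogate of $f$. On $\tilde f$, the algorithm receives the answers of Step~2 and returns $\hat S$. By \eqref{eq:close}, $F(\hat S)\ge-2$.

On the other hand, $b_j(Z)=0$ and $\hat a_i(Z)\ge1$, so $\pi_\ell(Z)\ge1$ for every $\ell$. Thus, $F(Z)\le146\eta m^2-m\le-3m/4$, and
\[
f(\hat S)-f^\ast\ge\frac{3m/4-2}{75m^2}\ge\frac1{150m}>\epsilon .
\]
This contradicts robustness.
\end{proof}

Theorem~\ref{th:lower} places no restriction on adaptivity, memory or computation between queries.

\subsection{A Matching Deterministic Algorithm}
A greedy vector computed from $\tilde f$ may have an error of order $\delta$ in every coordinate. If $f$ is nearly modular on a group of $r$ consecutive elements, Hadamard queries reduce the total error on that group from $r\delta$ to about $\sqrt r\,\delta$. The difficulty is to find such groups deterministically. We do this by moving the current point along a few fixed directions.

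Fix an integer $d\ge1$. Let $q$ be the smallest power of two with $q\ge n^{1/d}$, and put $\kappa=dq\le2dn^{1/d}$. Let $r\le n$ be a power of two, and let $G,K$ be positive integers.

Given $x\in[0,1]^n$, rank the elements from $0$ to $n-1$ in non-decreasing order of $x$. Write the rank of $i$ as $r\,p(i)+\mathrm{lab}(i)$ with $0\le\mathrm{lab}(i)<r$. Let $v_1(i),\dots,v_d(i)$ be the base-$q$ digits of the label $\mathrm{lab}(i)$. For $t\in\{0,\dots,G-1\}^d$, define the integer vector
\begin{equation}\label{eq:Y}
Y_t=\lfloor Kx\rfloor+p+\sum_{l=1}^dt_lv_l .
\end{equation}
A \emph{cell} of $Y_t$ is a maximal set on which $Y_t$ is constant. There are at most $M=K+n/r+\kappa G$ cells. The elements of a cell have distinct labels. Indeed, among elements with the same label, $\lfloor Kx\rfloor+p$ increases strictly with the rank, while the last term in \eqref{eq:Y} is constant.

For a cell $B$, let $P_B$ be the union of the cells with larger values of $Y_t$. For $R\subseteq[n]$, put
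\begin{equation}\label{eq:conn}
\gamma_B(R)=f\big(P_B\cup(B\cap R)\big)+f\big(P_B\cup(B\setminus R)\big)-f(P_B)-f(P_B\cup B).
\end{equation}
For $\omega\in\{0,\dots,r-1\}$, let $\phi_\omega(i)=(-1)^{\omega\cdot\mathrm{lab}(i)}$, where the dot denotes the inner product of binary expansions. Let $R_\omega=\{i:\phi_\omega(i)=-1\}$ and
\[
\Lambda(t)=\sum_{B\text{ cell of }Y_t}\ \max_\omega\gamma_B(R_\omega).
\]
We write $\tilde\Lambda(t)$ for the same expression evaluated with $\tilde f$.

\begin{algorithm}[htb]
\caption{Deterministic Oracle}\label{alg:det}
\begin{algorithmic}[1]
\State Input: $x\in[0,1]^n$ and the parameters $d,r,G,K$
\State Choose $t\in\{0,\dots,G-1\}^d$ minimising $\tilde\Lambda(t)$
\For{each cell $B$ of $Y_t$}
\State $z_\omega=\tilde f(P_B\cup(B\setminus R_\omega))-\tilde f(P_B\cup(B\cap R_\omega))$ for $\omega=0,\dots,r-1$
\State $\hat g(i)=\frac1r\sum_\omega\phi_\omega(i)z_\omega$ for $i\in B$
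\EndFor
\State return $\hat g$
\end{algorithmic}
\end{algorithm}

The next lemma shows that $d$ directions suffice to control all $r$ Hadamard sets at once.

\begin{lemma}\label{lm:flat}
For every $f\in\F$ and $x\in[0,1]^n$, some $t$ satisfies $\Lambda(t)\le3\kappa/G$.
\end{lemma}

\begin{proof}
The function $\gamma_B$ is non-negative, submodular and invariant under complements, and $\gamma_B(\emptyset)=0$. Hence,
\[
\gamma_B(R\triangle R')\le\gamma_B(R\setminus R')+\gamma_B(R'\setminus R)\le\gamma_B(R)+\gamma_B(R').
\]
The second step applies submodularity to $R$ and the complement of $R'$.

Let $U_{l,\theta}=\{i:v_l(i)\ge\theta\}$ for $\theta\in[q-1]$. Since $q$ is a power of two, each bit of a label is a function of one digit, and it vanishes when that digit is zero. So each $R_\omega$ is a symmetric difference of sets $U_{l,\theta}$ with distinct indices $(l,\theta)$. Therefore,
\[
\Lambda(t)\le\sum_{l=1}^d\Lambda_l(t),\qquad\text{where}\quad\Lambda_l(t)=\sum_B\sum_{\theta=1}^{q-1}\gamma_B(U_{l,\theta}).
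\]
Fix $l$ and order the elements by decreasing $Y_t$. Let $g_t^+$ and $g_t^-$ be greedy vectors obtained by breaking ties by decreasing and by increasing $v_l$, respectively. Within a cell $B$, the set $B\cap U_{l,\theta}$ comes first in one ordering and last in the other. Thus, $(g_t^+-g_t^-)(B\cap U_{l,\theta})=\gamma_B(U_{l,\theta})$. Summing over $B$ and $\theta$ gives
\[
\Lambda_l(t)=\langle g_t^+-g_t^-,v_l\rangle .
\]
Let $t'$ be obtained from $t$ by increasing $t_l$ by one. By Lemma~\ref{lm:base}, $g_t^+$ maximises $\langle\cdot,Y_t\rangle$ and $g_{t'}^-$ maximises $\langle\cdot,Y_t+v_l\rangle$ over $\mathcal B(f)$. Adding the two optimality inequalities gives $\langle g_t^+,v_l\rangle\le\langle g_{t'}^-,v_l\rangle$.

The sum of $\Lambda_l$ along a grid line in direction $l$ is therefore bounded by a telescoping sum, which is at most $3\osc(v_l)\le3q$ by \eqref{eq:width}. Hence, the grid average of $\Lambda_l$ is at most $3q/G$. Summing over $l$ completes the proof.
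\end{proof}

\begin{lemma}\label{lm:oracle}
Let $\hat g$ be the output of Algorithm~\ref{alg:det} for a $\delta$-surrogate of $f\in\F$. There is $g\in\mathcal B(f)$ such that
\[
\langle g,x\rangle\ge f^L(x)-\frac{3\kappa G}K,\qquad\|\hat g-g\|_1\le\sqrt r\Big(10\delta M+\frac{3\kappa}G\Big).
\]
\end{lemma}

\begin{proof}
Let $t$ be the selected grid point, and let $g$ be a greedy vector for an ordering by decreasing $Y_t$. Let $g_x$ be the greedy vector for the ordering by decreasing rank. It maximises both $\langle\cdot,x\rangle$ and $\langle\cdot,p\rangle$ over $\mathcal B(f)$. Since $\osc(Y_t-Kx-p)\le\kappa G$, \eqref{eq:width} gives
\[
0\le\langle g-g_x,Y_t\rangle\le K\big(\langle g,x\rangle-f^L(x)\big)+3\kappa G .
\]
This is the first claim.

Fix a cell $B$ and an index $\omega$. We have $g(P_B)=f(P_B)$ and $g(P_B\cup B)=f(P_B\cup B)$. So the values of $f-g$ at $P_B\cup(B\cap R_\omega)$ and $P_B\cup(B\setminus R_\omega)$ are non-negative and sum to $\gamma_B(R_\omega)$. It follows that
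\[
\xi_\omega=z_\omega-\sum_{i\in B}\phi_\omega(i)g(i)\qquad\text{satisfies}\qquad|\xi_\omega|\le2\delta+\gamma_B(R_\omega).
\]
The labels in $B$ are distinct, so the $r\times|B|$ matrix $\Phi=(\phi_\omega(i))$ satisfies $\Phi^\top\Phi=rI$. On $B$, we have $\hat g-g=\Phi^\top\xi/r$, whose Euclidean norm is at most $\|\xi\|_\infty$. Using $|B|\le r$ and summing over the cells, we get
\[
\|\hat g-g\|_1\le\sqrt r\,\big(2\delta M+\Lambda(t)\big).
\]
Finally, $|\tilde\Lambda-\Lambda|\le4\delta M$ on the whole grid. Lemma~\ref{lm:flat} therefore gives $\Lambda(t)\le3\kappa/G+8\delta M$.
\end{proof}

\begin{theorem}\label{th:upper}
There is an absolute constant $c>0$ with the following property. Let $d\ge1$ be an integer, $0<\epsilon\le1$ and
\begin{equation}\label{eq:upper}
\delta\le c\,\epsilon^{5/3}\big(d\,n^{1+1/d}\big)^{-2/3}.
\end{equation}
Then there is a deterministic $(\epsilon,\delta)$-robust algorithm that uses $n^{O(d)}\epsilon^{-2}$ queries and arithmetic operations.
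\end{theorem}

\begin{proof}
By \eqref{eq:upper}, $\delta\le2c\,\epsilon^{5/3}(\kappa n)^{-2/3}$. We first show that, for any $x\in[0,1]^n$, we can compute $\hat g$ in $n^{O(d)}$ operations such that some $g\in\mathcal B(f)$ satisfies
\begin{equation}\label{eq:approx}
\langle g,x\rangle\ge f^L(x)-\epsilon/8,\qquad\|\hat g-g\|_1\le\epsilon/4 .
\end{equation}
If $n\epsilon^2<\kappa^2$, then $\delta\le2c\epsilon/n$. In this case, the greedy vector for $x$ computed from $\tilde f$ suffices, since its $\ell_1$ error is at most $2n\delta$.

Otherwise, let $r$ be the largest power of two not exceeding $(n\epsilon^2/\kappa^2)^{2/3}$, and put
\[
G=\lceil24\kappa\sqrt r/\epsilon\rceil,\qquad K=\lceil24\kappa G/\epsilon\rceil .
\]
Then $3\kappa G/K\le\epsilon/8$ and $3\kappa\sqrt r/G\le\epsilon/8$. Moreover,
\[
\sqrt r\,M=O\Big(\frac{\kappa^2r}{\epsilon^2}+\frac n{\sqrt r}\Big)=O\big((\kappa n/\epsilon)^{2/3}\big).
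\]
For small $c$, we have $10\delta\sqrt rM\le\epsilon/8$, and Lemma~\ref{lm:oracle} gives \eqref{eq:approx}. As $G=O((\kappa n/\epsilon)^{1/3})=O(\sqrt n)$, Algorithm~\ref{alg:det} takes $n^{O(d)}$ operations.

Now run \eqref{eq:update} with these vectors, $h=\epsilon/64$ and $N=\lceil256n/\epsilon^2\rceil$. Let $x^\ast$ minimise $f^L$ on $[0,1]^n$. By \eqref{eq:approx}, \eqref{eq:width} and Lemma~\ref{lm:base},
\[
\|\hat g_k\|\le4,\qquad\langle\hat g_k,x_k-x^\ast\rangle\ge f^L(x_k)-f^\ast-3\epsilon/8 .
\]
The right-hand side of \eqref{eq:ogd} is at most $\epsilon/4$. So some iterate has $f^L(x_k)\le f^\ast+5\epsilon/8$, and one of its level sets is at least as good. Return the set with the smallest value of $\tilde f$ among the level sets of all iterates. This selection loses at most $2\delta\le\epsilon/4$.
\end{proof}

For fixed $d$, the algorithm runs in polynomial time and tolerates errors of order $\epsilon^{5/3}n^{-2/3-2/(3d)}$. Letting $d$ grow gives the threshold stated in the introduction.

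\begin{corollary}\label{cor:thr}
Fix a sufficiently large constant $C$. Let $\delta^\ast(n,\epsilon)$ be the supremum of all $\delta$ that admit a deterministic $(\epsilon,\delta)$-robust algorithm with at most $n^{C\ln n}$ queries. For large $n$ and $n^{-1/3}\ln n\le\epsilon\le1/2000$,
\[
\Omega\big(\ln^{-2/3}n\big)\le\frac{\delta^\ast(n,\epsilon)}{\epsilon^{5/3}n^{-2/3}}\le O\big(\ln^{10/3}n\big).
\]
\end{corollary}

\begin{proof}
For the left inequality, take $d=\lceil\log_2n\rceil$ in Theorem~\ref{th:upper}. For the right inequality, note that $\ln(Q+3)=O(\ln^2n)$, whereas the first two terms in \eqref{eq:lower} are at least $\ln^3n$ for large $n$. The third term must therefore be $O(\ln^2n)$.
\end{proof}

\begin{remark}\label{rem:small}
Let $\epsilon<\epsilon_0=n^{-1/3}\ln n$. Multiplying all function values by $\epsilon/\epsilon_0$ turns an $(\epsilon,\delta)$-robust algorithm into an $(\epsilon_0,\delta\epsilon_0/\epsilon)$-robust one. Hence, $\delta^\ast(n,\epsilon)=O(\epsilon\,n^{-8/9}\ln^4n)$. In other words, these deterministic algorithms amplify small errors by at least $n^{8/9}$, up to logarithms. The subgradient method amplifies them by $O(n)$ \cite{ej}. We do not close this gap.
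\end{remark}

\subsection{The Gaussian Random Oracle}
The method ZO-GD of \cite{farzin}, with one direction per iteration, is the update \eqref{eq:update} with $\hat g_k=g_\mu(x_k)$. We apply it to $F=\tilde f^L$. The output is $S_\tau(x_k)$, where $k$ is uniform in $\{0,\dots,N-1\}$ and $\tau$ is uniform in $[0,1]$.

\begin{theorem}\label{th:gauss}
There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$ and
\[
\delta\le\frac{c\,\epsilon^{3/2}}{\sqrt n\,\ln^{1/4}(2n)},\qquad\mu=\frac\epsilon{12\sqrt{2\ln(2n)}}.
\]
Then ZO-GD, with a suitable constant step size and $N=O(n^2\epsilon^{-2}\ln(2n))$ iterations, is $(\epsilon,\delta)$-robust.
\end{theorem}

\begin{proof}
Let $e=\tilde f-f$, so that $E[g_\mu(x)]=\nabla f^L_\mu(x)+\nabla e^L_\mu(x)$. We first bound the second term for $x\in[0,1]^n$.

Let $\varphi$ and $\Psi$ be the standard normal density and distribution function. For fixed $\tau$, the elements belong to $S_\tau(x+\mu u)$ independently, with probabilities $\Psi(z_i)$, where $z_i=(x(i)-\tau)/\mu$. Differentiate the logarithm of this product law with respect to $x$ in a direction $y$ with $\|y\|_\infty\le1$. The result has mean zero and variance
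\[
\sum_i\frac{y(i)^2\varphi(z_i)^2}{\mu^2\Psi(z_i)(1-\Psi(z_i))}\le\frac{C_0^2}{\mu^2}\sum_i\exp(-|z_i|).
\]
Here $C_0$ is absolute, because $\varphi(z)^2/(\Psi(z)(1-\Psi(z)))=O((1+|z|)\varphi(z))$. By \eqref{eq:lov}, the bound $|e|\le\delta$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
|\langle\nabla e^L_\mu(x),y\rangle|\le\frac{C_0\delta}\mu\int_\R\Big(\sum_i\exp\big(-|x(i)-\tau|/\mu\big)\Big)^{1/2}\mathrm d\tau\le6C_0\delta\sqrt{n/\mu}.
\end{equation}
For the last step, the integral over $[0,1]$ is at most $\sqrt{2n\mu}$ by Cauchy--Schwarz, and the rest is at most $4\mu\sqrt n$. The same exponential decay justifies differentiating under the integral. For small $c$, the bound \eqref{eq:bias} is at most $\epsilon/4$.

By \eqref{eq:width}, $f^L$ is $3$-Lipschitz for $\|\cdot\|_\infty$. Since $f^L$ is convex and $E\|u\|_\infty\le\sqrt{2\ln(2n)}$, we have $f^L\le f^L_\mu\le f^L+\epsilon/4$. Let $x^\ast$ minimise $f^L$ on $[0,1]^n$. Convexity of $f^L_\mu$ and \eqref{eq:bias} give
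\begin{equation}\label{eq:drift}
\langle E[g_\mu(x)],x-x^\ast\rangle\ge f^L(x)-f^\ast-\epsilon/2 .
\end{equation}
Next, \eqref{eq:lov} gives $|e^L(y)|\le3\delta\|y\|_\infty$ for all $y\in\R^n$. Since $\delta\le\mu\le1$ for small $c$, we have $\|g_\mu(x)\|\le6(1+\|u\|_\infty)\|u\|$. Thus, $E\|g_\mu(x)\|^2\le\Sigma$ for some $\Sigma=O(n\ln(2n))$ depending only on $n$.

Take $h=\epsilon/(4\Sigma)$ and $N=\lceil16n\Sigma/\epsilon^2\rceil$. The expected right-hand side of \eqref{eq:ogd} is then at most $\epsilon/4$. By \eqref{eq:drift}, the output has expected value $\frac1N\sum_kE[f^L(x_k)]\le f^\ast+3\epsilon/4$.
\end{proof}

Fix $\epsilon=1/2000$ and take the largest $\delta$ allowed by Theorem~\ref{th:gauss}. Then ZO-GD uses $O(n^3\log n)$ values of $\tilde f$. By Theorem~\ref{th:lower}, a deterministic algorithm with the same guarantee needs $\exp(\Omega(n^{1/6}/\ln^{1/4}n))$ values.

\section{Illustrative Example}\label{sec:ex}
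We give an analytical example showing that the subgradient method, the baseline in \cite{farzin}, falls well short of the deterministic threshold. Let $n$ be even. Number the elements in the order that the method uses at its initial point $x_0$, and let
\[
f(S)=\frac2n\sum_{i\in S}(-1)^i .
\]
Then $f\in\F$ and $f^\ast=-1$, while every prefix $\{1,\dots,j\}$ has value $0$ or $-2/n$. Let $\tilde f$ vanish on the prefixes and equal $f$ elsewhere. This is a $(2/n)$-surrogate. Its greedy vector at $x_0$ is zero, so the method never moves, whatever its step sizes. Every level set of $x_0$ has optimality gap at least $1-2/n$.

Table~\ref{tab} collects the consequences for a fixed accuracy and $\delta=n^{-\beta}$.

\begin{table}[htb]
\centering
\caption{Worst-case behaviour for $\epsilon=1/2000$, $\delta=n^{-\beta}$, fixed $\beta$ and large $n$}\label{tab}
\begin{tabular}{lccc}
\hline
&$1/2<\beta<2/3$&$2/3<\beta<1$&$\beta>1$\\ \hline
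Subgradient method&fails&fails&polynomial time \cite{ej}\\
Best deterministic method&needs $\exp(\Omega(n^{2/3-\beta}))$ queries&polynomial time&polynomial time\\
Gaussian ZO-GD&polynomial time&polynomial time&polynomial time\\ \hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:conc}
We studied the minimisation of bounded submodular functions through uniformly accurate surrogates. For $n^{-1/3}\ln n\le\epsilon\le1/2000$, deterministic algorithms with $n^{O(\log n)}$ queries tolerate an error of $\epsilon^{5/3}n^{-2/3}$ and no more, up to polylogarithmic factors. The Gaussian random oracle tolerates larger errors, and at a small constant accuracy it saves a factor of $\exp(n^{1/6-o(1)})$ in queries. These are worst-case statements, and we make no claim about the errors of the particular Taylor and Nystr\"om surrogates tested in \cite{farzin}. One open question is whether deterministic polynomial time suffices to reach the threshold within polylogarithmic factors. Another is to determine the deterministic amplification of very small errors, whose exponent lies between $8/9$ and $1$.

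\end{document}
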